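\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Multilevel Scaling Asymptotics\\
for the 1-and-$n$ Multiserver-job System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    We consider a first-come first-served queue with $n$ servers, in which a job needs all of the servers with probability $p_n$ and one server otherwise. Durations are exponential with fixed rates. Grosof and Ayhan found the growth rates of the throughput and of the heavy-traffic scaled mean queue length as $n \to \infty$ and $p_n \to 0$, in three regimes: $np_n \to \infty$, $p_n = c/n$, and $p_n = n^{-\alpha}$ with $\alpha > 1$.

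    We give a short elementary proof of their results, in which one inequality serves all three regimes. Their throughput expansion in the third regime omits Euler's constant, and we prove it in corrected form.

    The same argument covers every sequence $p_n \to 0$. Among these sequences, the fastest growth of the scaled mean queue length is $\frac18 n \ln n$, reached when $p_n \sim 1/(n \ln n)$.
\end{abstract}

\section{Introduction}

In a classical multiserver queue, each job occupies one server. In a computing cluster, a job may occupy anything from one core to the whole machine. The multiserver-job (MSJ) model captures this by letting each job hold several servers for its entire duration. Under First-Come First-Served (FCFS) service, a large job at the head of the queue forces servers to idle while it waits for room. This lowers the throughput and makes the service rate fluctuate.

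Grosof and Ayhan \cite{GA} quantified both effects in the 1-and-$n$ system, where durations are exponential with fixed rates, a fraction $p_n$ of the jobs need all $n$ servers, and the rest need one. They work in the load-focused multilevel scaling limit: the load tends to capacity first, and then $n \to \infty$ and $p_n \to 0$. Their main theorems give the growth rates of the throughput $\mu$ and of a quantity $\E[\Delta(Y_d)]$ which determines the heavy-traffic mean queue length, in three regimes for $p_n$.

Their proof expands $\E[\Delta(Y_d)]$ into five terms and estimates each term anew in each regime. The estimates replace sums by integrals, which are then handled with the incomplete gamma function, the logarithmic and exponential integrals, and computer algebra. In two of the regimes, several leading-order terms cancel at the end.

In this paper, we give a proof in which those terms never appear. Our key step is to measure the time between completions by its \emph{excess} over the value that it has when all $n$ servers are running 1-server jobs. Let $\beta$ be the mean total excess per $n$-server job, in units of the mean duration of a 1-server job. We show that, in these units,
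\begin{align*}
    \frac1\mu = \frac1n + p_n \beta
    \qquad \text{and} \qquad
    \E[\Delta(Y_d)] = p_n \mu^2 \Big( \frac{\beta^2}{2} + O(\beta + 1) \Big),
\end{align*}
uniformly in $p_n$. The factor $\frac12$ arises because a sum over $j \le k$ is about half of a sum over all $j$ and $k$. Each regime then takes a few lines. The only analytic facts that we need are Bernoulli's inequality, the geometric and logarithmic series, and the asymptotics of the harmonic numbers. We assume no lemma from \cite{GA}.

We recover the main theorems of \cite{GA} under the same hypotheses and to the same precision. One formula has to change: the constant in their throughput expansion for $p_n = n^{-\alpha}$, $\alpha>1$, is off by Euler's constant (see \cref{rem:gamma}).

\cref{sec:prior} discusses earlier work, \cref{sec:model} defines the model, and \cref{sec:main} states the results. \cref{sec:prelim} contains the regime-independent part of the proof, and \cref{sec:regime-12,sec:regime-3} apply it to the three regimes. \cref{sec:general} treats arbitrary sequences $p_n \to 0$, and \cref{sec:conclusion} concludes.

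\section{Prior work}
\label{sec:prior}

We describe earlier results on stability in \cref{sec:prior-stability} and on queue length in \cref{sec:prior-response}, indicating which ideas we take from them.

\subsection{Stability under FCFS}
\label{sec:prior-stability}

The saturation rule of Baccelli and Foss \cite{BF} identifies the stability threshold of a queue with the throughput of a saturated version of it. Explicit thresholds for MSJ systems with exponential durations are known when all jobs share one service rate \cite{RM} and when there are two job classes \cite{GHS}. Olliaro et al.\ \cite{OABM} computed the throughput of the saturated 1-and-$n$ system. Baccelli et al.\ \cite{BOAM} treat general durations, and when some jobs need every server, they express the threshold through the cycle between two such jobs.

Our $\beta$ is defined over this same cycle. The exact throughput formula in \cref{lem:mu} is not new. It is a rearrangement of \cite[Lemma 5.3]{GA}, which we rederive for completeness.

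\subsection{Queue length under FCFS}
\label{sec:prior-response}

For a fixed number of servers, Grosof et al.\ \cite{GHHS} expressed the heavy-traffic mean queue length in terms of the relative completions $\Delta$, which solve a Poisson equation for the saturated system. Such functions had been used earlier for Markov-modulated queues \cite{FF,Dim}. Many-server limits at lighter loads are studied in \cite{WXH,HW}.

The closest work to ours is \cite{GA}. It is the source of \cref{thm:regime-12,thm:regime-3}, and to our knowledge it contains their only earlier proof. The stationary distribution that we use is \cite[Lemma 5.4]{GA}, and we follow \cite[Lemma 5.5]{GA} in reading the increments of $\Delta$ from the Poisson equation. Writing a solution of a Poisson equation as the centered reward collected before a regeneration is classical; see for example \cite{GM}. What we add is the reduction to $\beta$ and the symmetrization bound of \cref{lem:half}. Together with \cref{lem:beta}, these replace the term-by-term estimates of \cite[Sections 6--8]{GA}.

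\section{Model}
\label{sec:model}

We use the model of \cite{GA}. \cref{sec:msj} describes the open system, and \cref{sec:saturated} describes the saturated system, in which our two quantities are defined.

\subsection{Multiserver-job system}
\label{sec:msj}

There are $n$ servers, and jobs arrive in a Poisson process of rate $\lambda$. Independently of the others, each job is an $n$-server job with probability $p_n \in (0,1)$, and a 1-server job with probability $p_1 = 1 - p_n$. The two types have independent exponential durations with rates $\mu_n$ and $\mu_1$, respectively. Jobs enter service in arrival order, and a job that does not fit blocks all jobs behind it. We write $Q$ for the stationary queue length.

The rates $\mu_1, \mu_n > 0$ stay fixed as $n \to \infty$; the subscript only names the job type. We write $f \sim g$ when $f/g \to 1$. We write $H_m = \sum_{k=1}^m 1/k = \ln m + \gamma + o(1)$ for the harmonic numbers, where $\gamma$ is Euler's constant.

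\subsection{Saturated system}
\label{sec:saturated}

In the saturated system, the supply of waiting jobs never runs out. Its state is the number $y \in \{0, \ldots, n\}$ of 1-server jobs in service. In state $0$ an $n$-server job is in service, and in states $1, \ldots, n-1$ an $n$-server job is blocked at the head of the queue. Completions occur at rate $\nu_0 = \mu_n$ in state $0$, and at rate $\nu_y = y \mu_1$ in state $y \ge 1$. At a completion, the state changes as follows:
\begin{itemize}
    \item From $1 \le y < n$, it moves to $y - 1$.
    \item From $n$, it stays at $n$ with probability $p_1$, and moves to $n-1$ with probability $p_n$.
    \item From $0$, it moves to $y < n$ with probability $p_n p_1^y$, and to $n$ with probability $p_1^n$.
\end{itemize}
Let $P$ be this irreducible transition matrix, and let $Y_d$ have its stationary distribution. Let $Y$ have the time-average stationary distribution. The \emph{throughput} is $\mu = \E[\nu_Y]$. The \emph{relative completions} function $\Delta$ is the unique solution of
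\begin{align}
    \label{eq:poisson}
    \Delta(y) = 1 - \frac{\mu}{\nu_y} + \sum_{y'} P(y,y') \Delta(y'),
    \qquad \E[\Delta(Y)] = 0.
\end{align}

Two known results connect these quantities to the open system, for fixed $n$ and $p_n$. First, $\mu$ is the stability threshold for $\lambda$ \cite{BF,GHHS}. Second, with $\rho = \lambda/\mu$, \cite[Theorem 4.2]{GHHS} gives
\begin{align*}
    \lim_{\rho \uparrow 1} \E[Q(1-\rho)] = \E[\Delta(Y_d)] + 1.
\end{align*}
As in \cite{GA}, the theorems below are statements about $\mu$ and $\E[\Delta(Y_d)]$. These two results explain their meaning, and play no part in the proofs.

\section{Main results}
\label{sec:main}

The three regimes of \cite{GA} are distinguished by the type of job that carries the load:
\begin{enumerate}
    \item $n$-server dominated: $p_n \to 0$ and $n p_n \to \infty$.
    \item Balanced: $p_n = c/n$ for a constant $c > 0$.
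    \item 1-server dominated, with polynomial scaling: $p_n = n^{-\alpha}$ for a constant $\alpha > 1$.
\end{enumerate}
Our first two theorems are \cite[Theorem 4.1]{GA} and the corrected form of \cite[Theorem 4.2]{GA}.

\begin{theorem}
    \label{thm:regime-12}
    Suppose that $p_n \to 0$ and $\liminf_{n} n p_n > 0$, as in regimes 1 and 2. Then as $n \to \infty$,
    \begin{align*}
        \mu = (1+o(1)) \frac{\mu_1}{p_n \ln(1/p_n)}
        \qquad \text{and} \qquad
        \E[\Delta(Y_d)] = (1+o(1)) \frac{1}{2p_n}.
    \end{align*}
\end{theorem}
\begin{proof}
    See \cref{sec:regime-12}.
\end{proof}

\begin{theorem}
    \label{thm:regime-3}
    Suppose that $p_n = n^{-\alpha}$ for a constant $\alpha > 1$, as in regime 3. Then as $n \to \infty$,
    \begin{align*}
        \mu &= \mu_1 \Big( n - n^{2-\alpha} \big( \ln n + \gamma + \mu_1/\mu_n - 1 + o(1) \big) \Big) \quad \text{and} \\
        \E[\Delta(Y_d)] &= (1+o(1)) \frac12 n^{2-\alpha} \ln^2 n.
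    \end{align*}
\end{theorem}
\begin{proof}
    See \cref{sec:regime-3}.
\end{proof}

\begin{remark}
    \label{rem:gamma}
    The expansion of $\mu$ in \cite[Theorem 4.2]{GA} does not contain $\gamma$, and so it is false as printed. The constant is lost in the proof of \cite[Lemma 8.3]{GA}, where $\sum_{b=1}^{n-1} 1/b$ is replaced by $\ln n$. The exact formula in \cite[Lemma 5.3]{GA} agrees with ours, and the other three formulas in the two theorems are unaffected.
\end{remark}

The leading terms in these two theorems are the two extremes of a single formula, which also covers the sequences between the regimes.

\begin{theorem}
    \label{thm:general}
    Let $p_n \to 0$ be arbitrary, and let $L = \ln \min(n, 1/p_n)$. Then as $n \to \infty$,
    \begin{align*}
        \mu = \big(1 + O(1/L)\big) \frac{n \mu_1}{1 + n p_n L}
        \qquad \text{and} \qquad
        \E[\Delta(Y_d)] = \frac{1 + O(1/L)}{2 p_n} \left( \frac{n p_n L}{1 + n p_n L} \right)^2.
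    \end{align*}
    In particular, $\E[\Delta(Y_d)] \le (\frac18 + o(1))\, n \ln n$, and $\E[\Delta(Y_d)] \sim \frac18 n \ln n$ if and only if $p_n \sim 1/(n \ln n)$.
\end{theorem}
\begin{proof}
    See \cref{sec:general}.
\end{proof}

Intuitively, each $n$-server job comes with about $1/p_n$ small jobs. At full speed these would take time $1/(n p_n \mu_1)$, and emptying the servers adds about $L/\mu_1$. The parameter $n p_n L$ is the ratio of the added time to the full-speed time. It tends to infinity in \cref{thm:regime-12} and to zero in \cref{thm:regime-3}.

\section{Preliminary Analysis -- Saturated System}
\label{sec:prelim}

In this section, $n$ and $p_n$ are fixed. Changing the unit of time rescales $\mu$ and leaves $Y$, $Y_d$ and $\Delta$ unchanged, so in all of the proofs we take $\mu_1 = 1$. We abbreviate
\begin{align*}
    p = p_n, \qquad q = p_1 = 1 - p, \qquad r = \mu_1/\mu_n, \qquad C = \max(r, 2),
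\end{align*}
and we assume that $n \ge \max(2, 1/r)$.

Let $K$ be geometric, with $\Prob(K = k) = p q^k$ for $k \ge 0$. This is the distribution of the number of 1-server jobs between consecutive $n$-server jobs. Define the \emph{excess times} $b_k = 1/\nu_{\min(k,n)} - 1/n$, that is,
\begin{align*}
    b_0 = r - \frac1n, \qquad
    b_k = \frac1k - \frac1n \quad (1 \le k < n), \qquad
    b_k = 0 \quad (k \ge n),
\end{align*}
and let
\begin{align*}
    \beta = \sum_{k \ge 0} q^k b_k.
\end{align*}
Since $\Prob(K = k) = pq^k$ and $\Prob(K \ge k) = q^k$, we have
\begin{align}
    \label{eq:means}
    \E[b_K] = p\beta, \qquad \E[b_0 + \cdots + b_K] = \beta, \qquad \E[K+1] = 1/p.
\end{align}
Since $0 \le b_0 \le r$, $0 \le k b_k \le 1$ and $1 - q^k \le pk$, we also have
\begin{align}
    \label{eq:bounds}
    0 \le (k+1) b_k \le C
    \qquad \text{and} \qquad
    0 \le (1 - q^k) b_k \le p
    \qquad \text{for all } k \ge 0.
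\end{align}

\subsection{Stationary distributions and throughput}

\begin{lemma}
    \label{lem:mu}
    We may take $Y_d = \min(K, n)$. With this choice, for every function $f$,
    \begin{align}
        \label{eq:time-average}
        \E[f(Y)] = \mu\, \E\big[ (1/n + b_K) f(Y_d) \big].
    \end{align}
    In particular, $1/\mu = 1/n + p\beta$.
\end{lemma}
\begin{proof}
    Let $K' = K - 1$ if $K \ge 1$, and let $K'$ be an independent copy of $K$ if $K = 0$. By memorylessness, $K'$ has the same distribution as $K$. The move from $\min(K,n)$ to $\min(K',n)$ follows $P$. This is immediate when $K < n$, and it holds when $K \ge n$ because $\Prob(K = n \mid K \ge n) = p$. Hence the distribution of $\min(K,n)$ is stationary for $P$.

    The time-average distribution weights each state by the mean time to the next completion, so $\Prob(Y = y)$ is proportional to $\Prob(Y_d = y)/\nu_y$. The constant of proportionality is $\mu$, because $\E[\nu_Y] = \mu$. As $1/\nu_{Y_d} = 1/n + b_K$, this is \eqref{eq:time-average}. Taking $f = 1$ gives the last claim.
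\end{proof}

\subsection{Relative completions}

We first compute $\E[\Delta(Y_d)]$ exactly, and then show that it is close to $\frac12 p \mu^2 \beta^2$.

\begin{lemma}
    \label{lem:exact}
    Let $\eta = \E[(K+1) b_K]$. Then
    \begin{align*}
        \E[\Delta(Y_d)] = p \mu^2 \Big( \sum_{0 \le j \le k} q^k b_j b_k - \beta \eta \Big).
    \end{align*}
\end{lemma}
\begin{proof}
    By \cref{lem:mu}, $1 - \mu/\nu_y = \mu (p\beta - b_y)$. Equation \eqref{eq:poisson} at the states $1, \ldots, n$ therefore says
    \begin{align*}
        \Delta(y) - \Delta(y-1) = \mu (p\beta - b_y) \quad (1 \le y < n),
        \qquad
        \Delta(n) - \Delta(n-1) = \mu \beta.
    \end{align*}
    Let $S_k = \sum_{j=0}^k (p\beta - b_j)$ and $h(y) = \mu\, \E[S_K \mid Y_d = y]$. For $y < n$ we have $h(y) = \mu S_y$. Given $K \ge n$, the sum $S_K - S_{n-1}$ has on average $1/p$ terms, each equal to $p\beta$, so $h(n) = \mu (S_{n-1} + \beta)$. Thus $h$ has the same increments as $\Delta$. Since $\E[\Delta(Y)] = 0$, it follows that $\Delta = h - \E[h(Y)]$.

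    By \eqref{eq:means}, $\E[h(Y_d)] = \mu\, \E[S_K] = 0$. Using \eqref{eq:time-average} and the fact that $b_K = b_{Y_d}$ is a function of $Y_d$, we get
    \begin{align*}
        \E[\Delta(Y_d)] = -\E[h(Y)] = -\mu\, \E[b_K h(Y_d)] = -\mu^2\, \E[b_K S_K].
    \end{align*}
    Substituting $-S_K = \sum_{j \le K} b_j - (K+1) p\beta$ gives the result.
\end{proof}

\begin{lemma}
    \label{lem:half}
    For every $p \in (0,1)$,
    \begin{align*}
        \left| \frac{\E[\Delta(Y_d)]}{p \mu^2} - \frac{\beta^2}{2} \right| \le C (\beta + 1).
    \end{align*}
\end{lemma}
\begin{proof}
    In the double sum of \cref{lem:exact}, write $q^k = q^{j+k} + q^k (1 - q^j)$. The terms $q^{j+k} b_j b_k$ are symmetric in $j$ and $k$, and their sum over all pairs is $\beta^2$. Hence
    \begin{align*}
        \frac{\E[\Delta(Y_d)]}{p \mu^2} - \frac{\beta^2}{2}
        = \frac12 \sum_{k \ge 0} q^{2k} b_k^2
        + \sum_{k \ge 0} q^k b_k \sum_{j=0}^k (1 - q^j) b_j
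        - \beta \eta.
    \end{align*}
    Now apply \eqref{eq:bounds}. We have $0 \le \eta \le C$. The first term on the right lies in $[0, C\beta/2]$, because $b_k \le C$. The second is nonnegative and at most $\sum_k q^k b_k (k+1) p = \eta$. The right side therefore lies between $-C\beta$ and $C\beta/2 + C$.
\end{proof}

\subsection{Mean excess time}

It remains to estimate $\beta$. We do so by setting either $1/n$ or $p$ to zero in its definition.

\begin{lemma}
    \label{lem:beta}
    For every $p \in (0,1)$,
    \begin{align}
        \label{eq:beta-large}
        \big| \beta - (r + \ln(1/p)) \big| &\le \frac{1}{np}, \\
        \label{eq:beta-small}
        \big| \beta - (r + H_{n-1} - 1) \big| &\le np.
    \end{align}
\end{lemma}
\begin{proof}
    The sequence $b_0, b_1, b_2, b_3, \ldots$ differs from $r, 1, \frac12, \frac13, \ldots$ by at most $1/n$ in each term. Since $\sum_{k \ge 1} q^k/k = \ln(1/p)$ and $\sum_{k \ge 0} q^k = 1/p$, this gives \eqref{eq:beta-large}.

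    Next, $\sum_{k=0}^{n-1} b_k = r + H_{n-1} - 1$. This exceeds $\beta$ by $\sum_{k=0}^{n-1} (1 - q^k) b_k$, which lies in $[0, np]$ by \eqref{eq:bounds}.
\end{proof}

\section{Regimes 1 and 2: $n$-server dominated and balanced load}
\label{sec:regime-12}

\begin{proof}[Proof of \cref{thm:regime-12}]
    Here $1/(np)$ is bounded, so \eqref{eq:beta-large} gives $\beta = \ln(1/p) + O(1) \to \infty$. Then $1/n = o(p\beta)$, and \cref{lem:mu,lem:half} give
    \[
        \mu \sim \frac{1}{p\beta} \sim \frac{1}{p \ln(1/p)}
        \qquad \text{and} \qquad
        \E[\Delta(Y_d)] \sim \frac{p \mu^2 \beta^2}{2} \sim \frac{1}{2p}. \qedhere
    \]
\end{proof}

\section{Regime 3: 1-server dominated load}
\label{sec:regime-3}

\begin{proof}[Proof of \cref{thm:regime-3}]
    Here $np = n^{1-\alpha} \to 0$, so \eqref{eq:beta-small} gives $\beta = \ln n + \gamma + r - 1 + o(1)$. In particular, $np\beta^2 \to 0$. By \cref{lem:mu},
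    \begin{align*}
        \mu = \frac{n}{1 + np\beta}
        = n - n^2 p \left( \beta - \frac{np\beta^2}{1 + np\beta} \right)
        = n - n^{2-\alpha} (\beta + o(1)),
    \end{align*}
    which is the stated expansion. Since $\mu \sim n$ and $\beta \sim \ln n$, \cref{lem:half} gives
    \[
        \E[\Delta(Y_d)] \sim \frac{p \mu^2 \beta^2}{2} \sim \frac12 n^{2-\alpha} \ln^2 n. \qedhere
    \]
\end{proof}

\section{General setting: Any sequence $p_n \to 0$}
\label{sec:general}

The proof of the main theorems of \cite{GA} is now complete. The same lemmas also handle the sequences that those theorems leave out.

\begin{proof}[Proof of \cref{thm:general}]
    Apply \eqref{eq:beta-large} when $np \ge 1$ and \eqref{eq:beta-small} when $np < 1$. In both cases $\beta = L + O(1)$, with a constant depending only on $r$. Since $L \to \infty$, the ratios $\beta/L$ and $(1 + np\beta)/(1 + npL)$ are both $1 + O(1/L)$. The two formulas now follow from \cref{lem:mu,lem:half}.

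    With $x = npL$, the second formula gives
    \begin{align*}
        \E[\Delta(Y_d)] \sim \frac{n \ln n}{8} \cdot \frac{L}{\ln n} \cdot \frac{4x}{(1+x)^2}.
    \end{align*}
    The last two factors lie in $(0,1]$, which proves the upper bound. Their product tends to $1$ if and only if $L \sim \ln n$ and $x \to 1$. These two conditions imply $p \sim 1/(n \ln n)$. Conversely, if $p \sim 1/(n \ln n)$, then $L = \ln n$ for large $n$, and $x \to 1$.
\end{proof}

Grosof and Ayhan place the peak of the scaled mean queue length at balanced load. Among the sequences $p_n = n^{-\alpha}$ with fixed $\alpha > 0$, the fastest growth is indeed at $\alpha = 1$. \cref{thm:general} shows that on a finer scale the peak lies slightly on the 1-server side, and is higher by a factor of order $\ln n$. The choice $p_n = 1/(n \ln n)$ corresponds to $\alpha = 1 + \ln\ln n / \ln n$, which is about $1.19$ at $n = 10^6$. This is consistent with the peak near $\alpha = 1.2$ observed numerically in \cite[Section 10.1]{GA}.

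\section{Conclusion}
\label{sec:conclusion}

In the exponential 1-and-$n$ system with fixed service rates, the mean excess time $\beta$ determines the throughput exactly, and determines $\E[\Delta(Y_d)]$ to leading order as $n \to \infty$ and $p_n \to 0$. The regime matters only in the last step, where we estimate $\beta$ and compare $p_n \beta$ with $1/n$. This gives a short proof of the theorems of Grosof and Ayhan, with one constant corrected, and extends their leading-order asymptotics to all sequences $p_n \to 0$.

The argument relies on the fact that every large job empties the system. A natural next question is whether a similar reduction exists when large jobs need only a fraction of the servers.

\end{document}
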